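# Pairs for Bits: The Price of One Real-Weighted Product in an Additive Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binarized unit can be strengthened by letting it multiply two weighted sums, or by letting it pass on more bits. Neither kind of unit imitates the other alone, but a network of additive units can imitate a product. We determine what that costs. Take a degree-2 threshold unit on $n$ input bits with a fixed number of products and Gaussian weights, so that it has $O(n)$ weights. With high probability, for every $1\le b\le n$, the cheapest additive network with $b$-bit activations that computes it exactly has $\Theta(n^2/(b+\log n))$ weights. The lower bound allows any depth, any fan-in and real weights of unlimited precision, a setting in which counting gives only $\Omega(n)$. The same function is computed by one sigmoid unit and one threshold unit when the product is a square. For a dense Gaussian polynomial of fixed degree $d\ge2$, we show that an additive network computing its sign must store $\Omega(n^{(d+1)/2}/\sqrt{\log n})$ activation bits, where counting gives $n^{d/2}$. This is tight up to logarithms, for exact computation at odd $d$ and for randomized computation at every $d$. With one hidden layer of one-bit units, the classical construction with a unit per monomial is optimal up to a logarithm. All the lower bounds come from a decomposition of real-weighted networks into few pieces with short descriptions. They rely on inputs very close to the decision boundary, and they do not extend to ternary factors.

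## 1 Introduction

A quantized network pays for its weights and for the activation bits it stores. *Pairs or Bits* (Anonymous, 2026) compares two ways of spending that budget. One widens the activations. The other keeps them at one bit and adds to each unit a few products of weighted sums. That paper proves that the two are incomparable as single units. It also observes, following Bruck (1990), that a polynomial-size additive circuit can replace a degree-2 unit, so that the choice between them is one of cost. It then measures the cost on trained networks. We ask what the cost is when the additive network is the best one that exists.

**The unit.** A rank-$R$ unit thresholds a weighted sum plus $R$ products of weighted sums, and holds $(2R+1)n$ weights. Expanding the products gives its *pair form*, an additive network with one AND gate per pair of inputs and $\Theta(n^2)$ weights. The expansion ignores the low rank, and one would expect depth and precise weights to do much better. At one activation bit they save a factor of order $\log n$ and no more.

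**Why counting fails.** A real weight can hold about $n$ bits of information about a function on $\{0,1\}^n$. A single additive unit already computes $2^{\Theta(n^2)}$ functions, and units of fixed rank compute only $2^{O(n^2)}$. Both classes have VC dimension $O(n)$. Neither measure can therefore show that a product needs more than $O(n)$ additive weights. A proof has to show that the additive network cannot use the information its weights are able to hold.

**Three questions.** How many additive weights replace one product, and how does that number fall as activation bits are added? How many stored bits replace one dense unit of degree 2, or of degree $d$? Which features of the target create the gap?

**Contributions.** One structural theorem yields both prices.

- **Mechanism.** Every additive network decomposes into few pieces, each described by about $b+\log n$ bits per weight plus an overhead that we control (Theorem 3.3). Near its decision boundary, a Gaussian product correlates with no such piece (Lemma 3.4).
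- **Weights.** A Gaussian unit of fixed rank costs $\Theta(n^2/(b+\log n))$ additive weights for $b\le n$. If the answer matters only at margin $2^{-t}$ or more, with $C\log n\le t\le n$ and $b\le t$, it costs $\Theta(nt/(b+\log n))$ (Theorem 4.1).
- **Stored bits.** A dense Gaussian unit of degree $d$ costs $n^{(d+1)/2}$ stored bits up to logarithms, where the upper bound is randomized at even $d$ (Theorem 4.3). For pairs the exponent is $3/2$.

## 2 Background

**Notation.** Logarithms are to base 2. *With high probability* means with probability tending to 1 as $n\to\infty$, and $n$ is assumed large. Constants $c,C>0$ may depend on the fixed rank $R$ or degree $d$ and on nothing else, unless a subscript says so. Finite sets carry the uniform measure. For $x\in\{0,1\}^n$ we write $\xi=\xi(x)=(2x-\mathbf 1)/\sqrt n$, a unit vector.

### 2.1 Additive networks, and their two costs

Let $q_b(r)=\min(2^b-1,\max(0,\lfloor r\rfloor))$ be the uniform $b$-bit quantizer.

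**Definition 2.1** (additive network). *A $b$-bit additive network is a sequence of $s$ units. Unit $j$ reads a vector $y$ of $\Delta_j\ge1$ values, each an input bit or the output of an earlier unit, and outputs $q_b(\beta_j+w_j^\top y)$. The bias $\beta_j$ and the weights $w_j$ are arbitrary reals. The network returns 1 when its last unit is nonzero, and 0 otherwise. It has $W=\sum_j\Delta_j$ weights and stores $S=bs$ bits.*

At $b=1$ these are the threshold circuits of unrestricted depth, with $W$ wires and $S$ gates. A unit with freely placed quantizer thresholds is a sum of $2^b-1$ one-bit units, so at constant $b$ that freedom changes only constants.

A *randomized* network is a distribution over networks, all of which obey the stated cost bounds. It has error at most $\alpha$ on a set if, at each input of the set, it is wrong with probability at most $\alpha$.

**Definition 2.2** (Gaussian targets). *With all coefficients independent standard Gaussians, put*

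$$g=w^\top\xi+\sum_{r=1}^R(a_r^\top\xi)(a_r'^\top\xi),\qquad g=w^\top\xi+(a^\top\xi)^2,\qquad p=\sum_{|I|\le d}c_I\prod_{i\in I}(2x_i-1).$$

*These are the Gaussian rank-$R$ unit, the Gaussian square unit and the dense Gaussian unit of degree $d$. Each outputs 1 when its polynomial is positive.*

Since $\xi$ is affine in $x$, the first two are units of rank $R$ and rank 1 in the sense of Anonymous (2026, Definition 3.1). At $d=2$ the third is a unit of rank $\lfloor n/2\rfloor$, by Corollary 3.5(a) there.

### 2.2 Products against thresholds: prior bounds and tools

**Bounds.** Polynomial-size threshold circuits with $W$ wires compute $2^{O(nW)}$ functions on the cube (Roychowdhury et al., 1994). There are $2^{\Theta(n^{d+1})}$ threshold functions of degree $d$ (Baldi & Vershynin, 2019). Comparing the two gives $\Omega(n^{d/2})$ gates at any depth and $\Omega(n^{d-1})$ at depth two. Bruck's depth-two simulation uses $O(n^d)$.

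Communication arguments give gate bounds at any depth, but these stop at order $n$ (Nisan, 1993; Roychowdhury et al., 1994). A related linear bound shows that integer inner products are hard for protocols with an equality oracle (Chattopadhyay et al., 2019). The superlinear wire bounds of Impagliazzo et al. (1997) and Kane & Williams (2016) hold for explicit functions and require bounded depth.

Maass et al. (1991) compared smooth and threshold activations on Boolean inputs. DasGupta & Schnitger (1996) gave a function computed by two smooth gates that needs $\Omega(\log n)$ threshold gates. Li et al. (2026) give recent bounds for sigmoid networks, including simulations of threshold circuits by them. VC dimension separates real activations from quantized ones when the real-valued network is deep (Bartlett et al., 2019). We know of no earlier superlinear bound on the weights needed to simulate a unit of fixed rank at unrestricted depth.

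**Tools.** Our two lemmas about a single unit adapt known results. Lemma 3.1 is a weighted form of the halfspace container lemma of Braverman et al. (2019), which we derive from the inference theorem of Kane et al. (2018). Lemma 3.2 is a multi-bit form of the decomposition of a threshold into exact thresholds (Hansen & Podolskii, 2010). Truncating weights and reducing them modulo primes is also familiar from the simulation of large weights by small ones (Goldmann et al., 1992; Hofmeister, 1996). The argument as a whole can be read as an asymmetric communication protocol in the sense of Miltersen et al. (1998). The decomposition of a whole network, and the estimate that sets it against a product, are the new parts.

## 3 What an additive network can use

A unit with real weights has no short description that is right on every input. It does have two kinds of short description that are right on part of the inputs. We combine them into a description of the network, and then show that a product escapes it. The proofs are in Appendix A.

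### 3.1 One unit: brackets and certificates

The first kind adapts to a known input distribution. It never errs, but it may decline to answer.

**Lemma 3.1** (brackets). *Let $\nu$ be a probability measure on $V=\{-H,\dots,H\}^D$, with $D\ge2$ and $H\ge1$, and let $0<\delta\le1/2$. There is a family of $(DH/\delta)^{O(D)}$ partial functions $V\to\{0,1\}$, each undefined on a set of $\nu$-measure at most $\delta$, with the following property. For every $u\in\mathbb R^D$, some member agrees with $v\mapsto\mathbf 1[u^\top v\ge0]$ wherever it is defined.*

The second kind needs no distribution. It replaces the inequality by equations, which can be checked modulo a small prime.

**Lemma 3.2** (certificates). *Take a $b$-bit additive unit of fan-in $\Delta$ and put $L_0=b+\log(\Delta+1)$. There is a list of $2^{O(L_0)}$ certificates, each an output value together with at most four affine equations whose coefficients are integers of $O(\Delta L_0)$ bits. Every $y\in\{0,\dots,2^b-1\}^\Delta$ satisfies the equations of exactly one certificate, and that certificate carries the unit's output on $y$.*

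### 3.2 The whole network

Let $\Omega$ be a finite set in which each element $\omega$ carries $m$ inputs from $\{0,1\}^n$. For a network $\mathcal N$, let $\mathcal N(\omega)\in\{0,1\}^m$ list its outputs on them. A *piece* is a partial function $\Omega\to\{0,1\}^m$.

**Theorem 3.3** (decomposition). *Fix $\Omega$, positive integers $b,W$, reals $\Delta,T\ge1$ and $0<\varepsilon\le1$. Put $L=b+\log(2mnW)$. There is a family $\mathcal F$ of pieces, depending only on these data, with*

$$\log|\mathcal F|\le C\,(LW/\varepsilon+T\Delta),$$

*such that the following hold for every $b$-bit additive network $\mathcal N$ with at most $W$ weights. The constant $C$ is absolute.*

*(a) Suppose every fan-in is at most $\Delta$, and let $\log\Lambda=C(\varepsilon T+\log 2W)$. Then at most $\Lambda$ pieces of $\mathcal F$, each agreeing with $\mathcal N$ on its domain, cover all of $\Omega$ except a set of measure at most $\Lambda2^{-T}$.*

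*(b) Suppose $m=1$, allow any fan-in, and let $\log\Lambda=C(\varepsilon T+\log 2W+LW/\Delta)$. Read outputs as $\pm1$ and undefined values as 0. There are a random list $(F_i)$ of at most $\Lambda$ pieces of $\mathcal F$ and a random set $U$ of measure at most $\Lambda2^{-T}$ such that, for every $\omega$,*

$$\mathbb E\,\Big|\sum_iF_i(\omega)-\mathcal N(\omega)\mathbf 1[\omega\notin U]\Big|\le\frac1{10}.$$

In words, one party holds the input and another holds the weights. The second describes each narrow unit by a bracket. The first speaks only when a bracket declines to answer. That is rare under the current distribution, so each such report shrinks the set of possible inputs sharply, and there can be few of them. A wide unit is too expensive to describe repeatedly. But there are few wide units, so the first party can afford to name a certificate for each. A piece is the set of inputs that produce one conversation.

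### 3.3 What a product hides

Let $\psi(r)=\sin^4r/r^3$ and $\psi_\eta(r)=\eta^{-1}\psi(r/\eta)$. The function $\psi$ is odd, is nonnegative for $r\ge0$, and satisfies $|\psi(r)|\le\min(1,|r|)$. So $\mathbb E_x F(x)\psi_\eta(g(x))$ measures how well $F$ predicts the sign of $g$ on inputs where $|g|$ is about $\eta$.

**Lemma 3.4** (no fixed test predicts a product). *Let $g=w^\top\xi+\kappa(u^\top\xi)^2+h(x)$, where $w,u$ are independent standard Gaussian vectors, $\kappa\ge1/2$, and $h$ is any fixed function. There is an absolute $\eta_0>0$ such that, for $2^{-n/20}\le\eta\le\eta_0$ and every fixed $F:\{0,1\}^n\to[-1,1]$,*

$$\Pr\big[\,|\mathbb E_xF(x)\psi_\eta(g(x))|\ge\eta^{1/4}\,\big]\le\eta^{n/25}.$$

The exponent is what matters. It permits a union bound over all tests described by $cn\log(1/\eta)$ bits. For dense targets we use a second estimate.

**Lemma 3.5** (no fixed function tracks a dense polynomial). *Let $p$ be the dense Gaussian polynomial of degree $d$ in $n$ variables, $k=\binom{\lceil n/4\rceil}{d}$, $\delta\ge2^{1-n/6}$ and $\eta>0$. For every fixed $h:\{0,1\}^n\to\mathbb R$, the probability that $|p-h|\le\eta$ on a set of measure at least $\delta$ is at most $(2\eta/\delta)^k$.*

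## 4 The exchange

Table 1 summarizes the results at one activation bit. The proofs are in Appendix B.

**Table 1:** Orders of growth of the cost of replacing one Gaussian unit by one-bit additive units. The entry marked † is for randomized networks.

| target | cost | from counting | lower bound here | upper bound |
|---|---|---|---|---|
| fixed rank | weights, any depth | $n$ | $n^2/\log n$ | $n^2/\log n$ |
| dense, odd $d\ge3$ | units, any depth | $n^{d/2}$ | $n^{(d+1)/2}/\sqrt{\log n}$ | $n^{(d+1)/2}$ |
| dense, even $d$ | units, any depth | $n^{d/2}$ | $n^{(d+1)/2}/\sqrt{\log n}$ | $n^{(d+1)/2}\log^2n$ † |
| dense, $d\ge2$ | units, depth two | $n^{d-1}$ | $n^d/\log n$ | $n^d$ |

### 4.1 One product: how many weights replace it?

**Theorem 4.1** (price of a product). *Let $g$ be the Gaussian square unit, or the Gaussian rank-$R$ unit for a fixed $R\ge1$. Let $t=t(n)$ be an integer with $C\log n\le t\le n$. With high probability the following hold for $f=\mathbf 1[g>0]$ and all $b\ge1$.*

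*(a) Every randomized $b$-bit additive network that computes $f$ with error at most $1/3$ on $\{x:|g(x)|\ge2^{-t}\}$ has at least $c\,nt/(b+\log n)$ weights.*

*(b) If $b\le t$, some deterministic $b$-bit additive network with at most $C\,nt/(b+\log n)$ weights computes $f$ on that set.*

*(c) If $b\le n$, the least number of weights in a $b$-bit additive network that computes $f$ on the whole cube is*

$$\Theta\!\left(\frac{n^2}{b+\log n}\right).$$

The formula has three consequences. Widening activations from one bit to $\log n$ bits saves at most a constant factor. Beyond that point, weights and bits trade in inverse proportion. Matching the unit's own $O(n)$ weights takes $\Omega(n)$ bits per activation.

The gap is also the largest possible, up to the logarithm. Replacing every unit by its pair form turns any one-bit degree-2 network with $W$ weights into an additive one with $O(W^2)$.

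The lower bound carries over to other networks with real activations, because they can compute the same functions.

**Corollary 4.2** (price of quantizing activations). *Almost surely, the function of the Gaussian square unit is computed exactly by each of the following networks, whose output is a threshold unit that may also read the inputs.*

*(i) A network with $2n+1$ weights and one hidden unit, whose activation is any function with a nonzero second derivative at some point.*

*(ii) A network with $O(n)$ weights and two hidden layers of ReLU units, both of which may read the inputs.*

*With high probability, every $b$-bit additive network for that function has $\Omega(n^2/(b+\log n))$ weights.*

### 4.2 A dense unit: how many stored bits replace it?

**Theorem 4.3** (price of a dense unit). *Fix $d\ge2$, let $p$ be the dense Gaussian polynomial of degree $d$, and let $f=\mathbf 1[p>0]$. With high probability the following hold for all $b\ge1$. Every randomized $b$-bit additive network that computes $f$ with error at most $n^{-2}$ on the whole cube, with at most $W$ weights and fan-in at most $\Delta$, satisfies*

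$$(b+\log n)\,W+n\Delta\ \ge\ c\,n^{d+1}.\tag{1}$$

*(a) At any depth, such a network stores $\Omega(n^{(d+1)/2}/\sqrt{\log n})$ bits.*

*(b) If it has one hidden layer, it has $\Omega(n^d/(b+\log n))$ units.*

*(c) Conversely, at odd $d$ a deterministic one-bit network with $O(n^{(d+1)/2})$ units computes $f$. At even $d$ a randomized one-bit network with $O(n^{(d+1)/2}\log^2n)$ units computes $f$ with error at most $n^{-2}$ on the whole cube.*

Thus the one bit that a dense pair unit stores is worth about $n^{3/2}$ bits in a randomized additive network. Wider activations do not lower that exponent. Part (b) shows that Bruck's simulation is optimal up to a logarithm, even against unbounded weights in both layers.

### 4.3 Margins and ternary factors: where does the gap close?

The gap comes from resolution. At margin $n^{-O(1)}$, Theorem 4.1(b) needs only $O(n)$ weights. That also suffices for agreement on all but a polynomially small fraction of uniform inputs, since each $g(x)$ has bounded density. A unit of fixed rank with ternary factors has an exact Boolean circuit of size $O(n)$. The gap becomes unbounded once $t/\log n$ does. Our results therefore price the real-weighted unit, and they do not explain the accuracy of trained ternary networks.

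## 5 Conclusion

An additive network can hold all the information in a product with $O(n)$ real weights, but narrow activations prevent it from using that information. For Gaussian units of fixed rank, exact simulation obeys $W\cdot(b+\log n)=\Theta(n^2)$ for $b\le n$, at unrestricted depth. For dense Gaussian units the same obstruction raises the number of stored bits above the counting bound by nearly $\sqrt n$. Two questions remain. We do not know how the weight bound grows with the rank. For exact computation of a dense pair unit, we do not know where the number of stored bits lies between about $n^{3/2}$ and $n^2$.

## A Proofs for Section 3

**Lemma 3.1.** *Inference from a random sample.* Signs here lie in $\{-,0,+\}$. A list $Z$ of vectors *infers* $v$ at $u$ if the signs of $u$ on $Z\cup(Z-Z)$ determine the sign of $u^\top v$. Enlarging $Z$ preserves inference. We use two facts from Kane et al. (2018, Theorem 1.6 and Lemma 2.1).

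- There is $k=O(D\log(DH))$ such that, at any $u$, among any $k$ integer vectors of $\ell_1$ norm at most $DH$, one is inferred by the others. This is trivial when a vector is repeated.
- Any $M$ linear forms on $\mathbb R^D$ have at most $(2eM)^D$ sign patterns.

Fix $u$. By the first fact, in any list of $N+1$ vectors of $V$, fewer than $k$ fail to be inferred by the rest. Draw $Z$ from $\nu^N$ with $N=\lceil2k/\delta\rceil$. By exchangeability, the expected measure of the vectors that $Z$ does not infer is at most $k/(N+1)\le\delta/2$. So with probability at least $1/2$ that measure is at most $\delta$, and we then call $Z$ good for $u$.

Goodness depends only on the signs of $u$ on $V-V\supseteq V$, for which there are $2^{O(D^2\log 2H)}$ patterns. By a union bound, some fixed collection of $O(D^2\log 2H)$ samples contains a good one for every $u$. Each sample has $N^{O(D)}$ sign patterns on $Z\cup(Z-Z)$, and each pattern defines a partial function on the vectors it infers. Keep those that are undefined on measure at most $\delta$. ∎

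**Lemma 3.2.** *Integer weights, then the scale at which the sign appears.* Put $D=\Delta+2$, $H=2^b$, $M=DH$ and $u=(w,\beta,1)$. For $1\le\ell<2^b$, the output is at least $\ell$ exactly when $u^\top v\ge0$, where $v=(y,1,-\ell)$. This vector lies in $V=\{-H,\dots,H\}^D$.

Consider the vectors $u'$ such that, for all $v\in V$, $u'^\top v\ge1$ when $u^\top v>0$ and $u'^\top v=0$ when $u^\top v=0$. They form a nonempty polyhedron containing no line, which therefore has a vertex. By Cramer's rule, a positive multiple of that vertex is an integer vector with entries of size at most $D!H^D$. It has the signs of $u$ on $V$.

Double this vector, add 1 to its bias coordinate, multiply by $M+1$, and rename the result $u$. Now $u^\top v>M$ when the output is at least $\ell$, and $u^\top v<-M$ otherwise.

Let $u^{(\tau)}$ be $2^{-\tau}u$ with every entry truncated toward zero, and let $r_\tau=u^{(\tau)\top}v$. Then

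$$|r_\tau-2r_{\tau+1}|\le M.\tag{2}$$

So if $|r_{\tau+1}|>M$, then $|r_\tau|>M$ and the two have the same sign. Also $|r_0|>M$, and $r_\tau=0$ from some $\tau_{\max}=O(\Delta L_0)$ on. Hence exactly one $\tau\in[1,\tau_{\max}]$ has $|r_\tau|\le M<|r_{\tau-1}|$. For that $\tau$, the number $r_{\tau-1}$ has size at most $3M$ and has the sign of $r_0$.

A *witness* for level $\ell$ is an integer triple $(\tau,r,r')$ with $1\le\tau\le\tau_{\max}$ and $|r|\le M<|r'|\le3M$. Its equations are $r_\tau=r$ and $r_{\tau-1}=r'$. Exactly one witness holds at each level. A certificate for output $\ell$ consists of a witness for level $\ell$ with $r'>0$ and a witness for level $\ell+1$ with $r'<0$. The first is omitted when $\ell=0$ and the second when $\ell=2^b-1$. ∎

**Theorem 3.3.** *A tree whose paths are few and have short descriptions.* Put $k=\lceil L/\varepsilon\rceil$ and $K=\lceil T/k\rceil$. Fix one family from Lemma 3.1 for each choice of its parameters. Call unit $j$ *narrow* if $\Delta_j\le\Delta$ and *wide* otherwise. There are at most $W/\Delta$ wide units. For each of them draw an independent prime $\pi_j$, uniformly among the first $P$ primes, where $P=2^{O(L)}$ is chosen below.

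*The tree.* A node consists of an index $j$, a set $A\subseteq\Omega$, and proposed outputs of the units before $j$ on every input carried by an element of $A$. The root has $j=1$ and $A=\Omega$. A node is *finished* if $j=s+1$, and *abandoned* if its path contains $K$ misses, as defined next. Empty nodes are deleted. Every other node is expanded as follows.

- *Narrow unit.* Let $\nu$ be the law of $(y,1,-\ell)$. Here $y$ is the proposed input to unit $j$ for a uniform $\omega\in A$ and a uniform one of its $m$ inputs, and $\ell$ is uniform in $\{1,\dots,2^b-1\}$. Take the bracket for $(w_j,\beta_j,1)$ with $\delta=2^{-k-b}/m$. Let $A'$ consist of those $\omega$ for which the bracket is undefined on at least one of their $m(2^b-1)$ vectors. Then $|A'|\le2^{-k}|A|$. The *miss* child is $(j,A')$. The *hit* child is $(j+1,A\setminus A')$, with the outputs of unit $j$ read from the bracket.

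- *Wide unit* (only in part (b)). There is one child for each certificate of Lemma 3.2. It has index $j+1$ and proposes that certificate's output. It contains those $\omega\in A$ whose proposed inputs satisfy the certificate's equations modulo $\pi_j$.

Each finished node defines a piece, namely the proposed network outputs on its set.

*Few leaves.* A leaf is determined by the at most $K$ units at which it missed and by its certificates. So there are at most $(W+1)^K2^{O(LW/\Delta)}$ leaves, and the second factor is absent in part (a). Since $K\log(W+1)\le\varepsilon T+\log2W$, this count is at most $\Lambda$. Each abandoned leaf has measure at most $2^{-kK}\le2^{-T}$.

*Short descriptions.* To describe a finished node, first give the wiring, in $O(LW)$ bits. At a narrow step, give the index of the bracket in its family and one bit for hit or miss, in $O(k\Delta_j)$ bits. At a wide step, give the prime, the equations modulo that prime and the output, in $O(L\Delta_j)$ bits.

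A decoder who does not know the weights recovers the sets and proposals step by step. In particular it knows $\nu$, and hence the family, at each narrow step. The path moves past each unit once and contains at most $K$ misses. So the total length is

$$O\big(kW+kK\min(\Delta,W)\big)=O(LW/\varepsilon+T\Delta).$$

Let $\mathcal F$ be the set of all pieces decoded from strings of at most this length.

*Correctness.* Each $\omega$ has a *true path*. At a narrow step it follows the child that contains $\omega$. At a wide step it follows the certificate that holds over the integers. By induction, the proposals for $\omega$ along this path are the true outputs. Let $U$ be the set of $\omega$ whose true path is abandoned. It has measure at most $\Lambda2^{-T}$. If no unit is wide, the leaves partition $\Omega$ and every path containing $\omega$ is its true path. This proves (a).

For (b), consider a node at a wide unit $j$ that contains $\omega$. The node depends only on earlier primes. Exactly one certificate holds over the integers on the proposed inputs. Each other certificate has an equation that fails by a nonzero integer of $O(WL)$ bits, which has $O(WL)$ prime factors. So the expected number of further children containing $\omega$ is at most $2^{O(L)}WL/P$. Choose $P=2^{O(L)}$ to make this at most $1/(20W)$.

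Narrow steps never duplicate $\omega$. Hence the expected number of leaves that contain $\omega$, other than its true leaf, is at most $(1+1/(20W))^W-1<1/10$. Let the $F_i$ be the pieces of the finished nodes. The true leaf contributes $\mathcal N(\omega)\mathbf 1[\omega\notin U]$ to their sum, and each other leaf contributes at most 1 in absolute value. ∎

**Lemma 3.4.** *A moment of order proportional to $n$.* The Fourier transform of $(\sin r/r)^4$ is a multiple of the fourfold convolution of $\mathbf 1_{[-1,1]}$. It is even, twice continuously differentiable and supported on $[-4,4]$. Differentiating it gives a function $\chi$ with $|\chi(\mu)|\le C|\mu|$ on $[-4,4]$ and

$$\psi_\eta(r)=\int_{|\lambda|\le4/\eta}\chi(\eta\lambda)e^{\mathrm i\lambda r}\,d\lambda.$$

In particular $|\chi(\mu)|\le C\min(1,|\mu|^{1/2})$.

Let $Z=\mathbb E_xF(x)\psi_\eta(g(x))$ and $m=2\lfloor n/8\rfloor$. For points $x_1,\dots,x_m$ write $\xi_i=\xi(x_i)$ and $M=\sum_i\lambda_i\xi_i\xi_i^\top$, and let $\sigma_l(M)$ be the singular values in decreasing order. The Gaussian integrals are

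$$\big|\mathbb E e^{\mathrm i\sum_i\lambda_iw^\top\xi_i}\big|=e^{-\|\sum_i\lambda_i\xi_i\|^2/2},\qquad \big|\mathbb E e^{\mathrm i\kappa u^\top Mu}\big|=\prod_l\big(1+4\kappa^2\sigma_l(M)^2\big)^{-1/4}.$$

Put $\Pi(M)=\prod_l\max(1,\sigma_l(M))$. Since $|F|\le1$ and $\kappa\ge1/2$,

$$\mathbb EZ^m\le\mathbb E_{x_1,\dots,x_m}\int_{[-4/\eta,\,4/\eta]^m}\prod_i|\chi(\eta\lambda_i)|\;e^{-\|\sum_i\lambda_i\xi_i\|^2/2}\;\Pi(M)^{-1/2}\,d\lambda.\tag{3}$$

*Dependent points are rare.* Call $i$ *bad* if $\xi_i$ is at distance less than $1/2$ from the span of $\xi_1,\dots,\xi_{i-1}$. Let $E$ be the orthogonal projection on that span, which has rank at most $n/4$. Let $\zeta=\sqrt n\,\xi_i$, a uniform sign vector, and let $\gamma$ be a standard Gaussian vector. Then

$$\mathbb E_\zeta e^{\|E\zeta\|^2/4}=\mathbb E_\gamma\mathbb E_\zeta e^{\gamma^\top E\zeta/\sqrt2}\le\mathbb E_\gamma e^{\|E\gamma\|^2/4}\le2^{n/8}.$$

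A bad index has $\|E\zeta\|^2>3n/4$. So, given the earlier points, $i$ is bad with probability at most $2^{n/8}e^{-3n/16}\le e^{-n/10}$.

*The other points make $\Pi(M)$ large.* Suppose $j$ indices are bad, and let $G$ be the set of the others. The Gram matrix of $(\xi_i)_{i\in G}$ has determinant at least $4^{-|G|}$. Let $M_G=\sum_{i\in G}\lambda_i\xi_i\xi_i^\top$. The product of its $|G|$ largest singular values is that determinant times $\prod_{i\in G}|\lambda_i|$, and its norm is at most $4m/\eta\le n/\eta$. Since $M-M_G$ has rank at most $j$, we have $\sigma_l(M)\ge\sigma_{l+j}(M_G)$. Therefore

$$\Pi(M)\ge(\eta/n)^j\,4^{-|G|}\prod_{i\in G}|\lambda_i|.$$

*The integral.* Use $|\chi(\eta\lambda_i)|\le C|\eta\lambda_i|^{1/2}$ for $i\in G$, and $|\chi|\le C$ for the bad indices. The powers of $|\lambda_i|$ cancel, and the integrand of (3) is at most

$$C^m\eta^{|G|/2}(n/\eta)^{j/2}e^{-\|\sum_i\lambda_i\xi_i\|^2/2}.$$

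For fixed bad coordinates, the Gaussian factor integrates over $\mathbb R^G$ to at most $(2\sqrt{2\pi})^{|G|}$, by the bound on the Gram determinant. The bad coordinates range over a box of volume $(8/\eta)^j$. So the integral is at most $(C\eta^{1/2})^{m-j}(C\sqrt n\,\eta^{-3/2})^j$.

A given set of $j$ indices is bad with probability at most $e^{-nj/10}$. Summing over these sets gives

$$\mathbb EZ^m\le\big(C\eta^{1/2}+C\sqrt n\,e^{-n/10}\eta^{-3/2}\big)^m\le(2C\eta^{1/2})^m,$$

because $\eta^2\ge2^{-n/10}\ge\sqrt n\,e^{-n/10}$. As $m$ is even, Markov's inequality bounds the required probability by $(2C\eta^{1/4})^m$. For small $\eta_0$ this is at most $\eta^{m/5}\le\eta^{n/25}$. ∎

**Lemma 3.5.** *A dense set shatters a large subcube.* Let $\phi(x)$ be the vector of monomials of $p$, so that $p(x)$ is the inner product of $\phi(x)$ with a standard Gaussian vector. We claim that for every subspace $V$ of dimension less than $k$, the set $B=\{x:\operatorname{dist}(\phi(x),V)<1\}$ has measure at most $2^{-n/6}$.

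Otherwise $|B|>2^{5n/6}\ge\sum_{i\le n/4}\binom ni$. By the Sauer–Shelah lemma (Sauer, 1972), $B$ then realizes every pattern on some set $J$ of $\lceil n/4\rceil$ coordinates. Choose one point of $B$ for each pattern, and project $\phi$ on the $k$ monomials of degree $d$ inside $J$. Over the chosen points, the projected vector has second moment matrix $I_k$. Its mean squared distance from the projection of $V$ is therefore at least $k-\dim V\ge1$. This contradicts the definition of $B$.

Now draw $x_1,\dots,x_k$ uniformly and independently. Let $\mathcal E$ be the event that, for every $i$, $|p(x_i)-h(x_i)|\le\eta$ and $\phi(x_i)$ is at distance at least 1 from the span of its predecessors.

Fix points that satisfy the distance conditions. Each $p(x_i)$ then has variance at least 1 given the earlier values, so $\Pr[\mathcal E]\le\eta^k$. Fix instead a $p$ with $|p-h|\le\eta$ on measure at least $\delta$. The claim gives $\Pr[\mathcal E\mid p]\ge(\delta-2^{-n/6})^k\ge(\delta/2)^k$. Dividing the first bound by the second proves the lemma. ∎

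## B Proofs for Section 4

Both lower bounds need inputs close to the decision boundary. The next lemma supplies them.

**Lemma B.1** (thin sets are hit). *Let $(\Gamma_z)$ be a finite jointly Gaussian family of standard vectors in $\mathbb R^k$, with cross-covariances $\rho(z,z')I_k$. Let $E$ be a set of Gaussian measure $\gamma>0$ inside the ball of radius $r$ about 0, and let $Y$ be the fraction of $z$ with $\Gamma_z\in E$. Then, with $z,z'$ uniform and independent,*

$$\Pr[Y\le\gamma/2]\le C_{k,r}\,\mathbb E|\rho|+4\Pr[|\rho|>1/2]/\gamma.$$

*Proof.* For $|\rho|\le1/2$ and arguments in the ball, the ratio of the joint density of $(\Gamma_z,\Gamma_{z'})$ to the product density is smooth, and it equals 1 at $\rho=0$. So both vectors lie in $E$ with probability at most $\gamma^2(1+C_{k,r}|\rho|)$. For every other pair that probability is at most $\gamma$. Since $\mathbb EY=\gamma$, Chebyshev's inequality gives the result. ∎

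**Theorem 4.1(a).** *The network correlates with the boundary, and none of its pieces does.* Put $\eta=2^{-t/20}$ and $\mu=\mathbb E_x|\psi_\eta(g(x))|$.

*The boundary has mass.* Let $\Gamma_x$ list $w^\top\xi$ and the values of the Gaussian factors at $x$. Then $\rho=\xi(x)^\top\xi(x')$, so $\mathbb E|\rho|\le n^{-1/2}$ and $\Pr[|\rho|>1/2]\le2e^{-n/8}$. Let $E$ be the set on which every factor lies in $[-1,1]$ and $g\in[\eta,2\eta]$. It is bounded, and its measure is at least $c\eta\ge c2^{-n/20}$. The function $\psi$ is bounded below by a positive constant on $[1,2]$. So Lemma B.1 gives $\mu\ge c$ with high probability.

*The pieces are uncorrelated.* Fix $b$ and a small constant $\varepsilon$, and put $W=\lfloor\varepsilon^2nt/(b+4\log n)\rfloor$. We show that $W$ weights do not suffice. We may assume $W\ge1$, which leaves at most $n^2$ values of $b$.

Apply Theorem 3.3(b) to $\Omega=\{0,1\}^n$ with $\Delta=\varepsilon n$ and $T=t/4$, so that $2^{-T}=\eta^5$. Since $L\le b+4\log n$,

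$$\log|\mathcal F|\le2C\varepsilon nt,\qquad\log\Lambda\le C(2\varepsilon t+3\log n).$$

Take $\varepsilon$ small and the constant in the hypothesis on $t$ large. Then $|\mathcal F|\le\eta^{-n/50}$ and $\Lambda\le\eta^{-1/8}$.

The square unit has the form required by Lemma 3.4. For the rank-$R$ unit, put $u=(a_1+a_1')/\sqrt2$ and $u'=(a_1-a_1')/\sqrt2$. These are independent standard Gaussian vectors, and the first product equals $\frac12(u^\top\xi)^2-\frac12(u'^\top\xi)^2$. So the lemma applies after conditioning on $u'$ and the other factors. By a union bound, except with probability $n^2\eta^{n/50}$,

$$|\mathbb E_xF(x)\psi_\eta(g(x))|<\eta^{1/4}\quad\text{for every }b\text{ and every }F\in\mathcal F.\tag{4}$$

*The contradiction.* Suppose a randomized network with at most $W$ weights has the stated error, and read its output as $\pm1$. Where $|g|\ge2^{-t}$, its mean output times the sign of $g$ is at least $1/3$. Elsewhere $|\psi_\eta(g)|\le2^{-t}\eta^{-2}=\eta^{18}$. So some network $\mathcal N$ in its support satisfies

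$$\mathbb E_x\,\mathcal N(x)\psi_\eta(g(x))\ge\mu/3-2\eta^{18}.$$

On the other hand, Theorem 3.3(b), inequality (4) and $|\psi_\eta|\le1/\eta$ give

$$\mathbb E_x\,\mathcal N(x)\psi_\eta(g(x))\le\Lambda\eta^{1/4}+\mu/10+\Lambda\eta^4.$$

Hence $\mu=O(\eta^{1/8})=o(1)$, which contradicts $\mu\ge c$. ∎

**Theorem 4.1(b) and (c).** *Round, then do integer arithmetic.* The construction works for $\max(b,\log n)\le t\le2n$. Rewrite $g$ as an affine function of $x$ plus at most $R$ products of linear forms in $x$. With high probability all coefficients are at most $n^2$ in size. Round them to $t+O(\log n)$ binary places, which changes $g$ by less than $2^{-t}$ everywhere.

Split each factor into its positive and negative parts. It remains to compute $O(1)$ sums $\sum_i\alpha_ix_i$, with nonnegative integers $\alpha_i$ of $O(t)$ bits, and $O(1)$ products of such sums. A last unit, with $O(n)$ weights, then combines the digits of the products with the affine part.

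*Case $b\ge\log n$.* Hold each number in $O(t/b)$ digits of base $B=2^b$. Each of the following operations costs $O(1)$ weights.

- A constant digit $\alpha$ times a bit $z$ is $q_b(\alpha z)$. A computed digit $y$ times a bit $z$ is $q_b(y-B(1-z))$.
- Adding digits $y,y'$ and a carry $e$ gives the new carry $e'=q_b((y+y'+e)/B)$ and the digit $q_b(y+y'+e-Be')$.
- If a digit $y$ is less than $2^{i+1}$, its bit $i$ is $z=q_b(y/2^i)$, and the remainder is $q_b(y-2^iz)$.

So one addition costs $O(t/b)$ weights, and a sum costs $O(nt/b)$. For a product, extract the $O(t)$ bits of one operand and apply Horner's rule, with two additions per bit. This costs $O(t^2/b)=O(nt/b)$.

*Case $b<\log n$.* We build a Boolean circuit of fan-in two, each gate of which costs $O(1)$ weights. We use the bucket method associated with Pippenger (1976). Cut the $\alpha_i$ into $O(t/\log n)$ blocks of $\lfloor\frac12\log n\rfloor$ bits.

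Within one block the coefficients take at most $\sqrt n$ values. Group the inputs by that value and count the ones in each group, using $O(n)$ gates in total. Multiplying the counts by their values and adding them takes $O(\sqrt n\log^2n)$ further gates. Adding the result to a running total takes $O(t)$. So a sum costs $O(nt/\log n)$. A product costs $O(t^{\log3})=O(nt/\log n)$ gates (Karatsuba & Ofman, 1962). This proves (b).

For (c), each $g(x)$ has density at most $1/\sqrt{2\pi}$, because of the term $w^\top\xi$. So $\min_x|g(x)|\ge2^{-2n}$ with high probability, and the construction with $t=2n$ is exact. The lower bound is (a) with $t=n$. ∎

**Corollary 4.2.** *Taylor's formula, and gating by an input bit.* Almost surely $g$ has no zero on the cube. For (i), let the activation be $\sigma$, with $\sigma''(r_0)\ne0$. As $\theta\to0$,

$$w^\top\xi+\frac{2\big(\sigma(r_0+\theta a^\top\xi)-\sigma(r_0)-\theta\sigma'(r_0)a^\top\xi\big)}{\theta^2\sigma''(r_0)}\longrightarrow g(x)$$

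at each of the finitely many inputs. For small $\theta$ the left side has the sign of $g$ everywhere. It is an affine function of $x$ and of one hidden unit.

For (ii), write $g$ as $(\alpha^\top x)^2$ plus an affine function, and let $B=\|\alpha\|_1$. Put $v=\mathrm{ReLU}(\alpha^\top x+B)=\alpha^\top x+B$, and $v_i=\mathrm{ReLU}(v-2B(1-x_i))=vx_i$. Then $(\alpha^\top x)^2=\sum_i\alpha_i(v_i-Bx_i)$. The lower bound is Theorem 4.1(a) with $t=n$. ∎

**Theorem 4.3, inequality (1).** *Binary search turns a sign into a value, which one piece would then reveal.* Split $x=(y,z)$ into $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ bits. Write $p=p_1(y)+p_2(y,z)$, where $p_2$ collects the monomials that involve $z$. The two parts are independent. Let $\sigma^2=\Theta(n^d)$ be the variance of $p_2(y,z)$. The variance of $p_1(y)$ is $O(\sigma^2)$. Put $\eta=\sigma2^{-n/20}$.

*Most $y$ come close to the boundary.* Call $y$ *pinned* if $p(y,z)\in[-\eta,0]$ for some $z$. Fix $y$ and a constant $r$. Condition on a value of $p_1(y)$ of size at most $r\sigma$, and let $\Gamma_z=p_2(y,z)/\sigma$.

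Let $v_i=\pm1$ record whether $z_i=z_i'$, and let $\bar v$ be the mean of the $v_i$. The correlation $\rho(z,z')$ is a convex combination, over $1\le l\le d$, of the averages of $\prod_{i\in I}v_i$ over sets $I$ of size $l$. Comparing sampling with and without replacement shows that such an average is $\bar v^{\,l}+O(1/n)$. So $|\rho|\le|\bar v|+O(1/n)$. This gives $\mathbb E|\rho|=o(1)$ and, by Hoeffding's inequality, $\Pr[|\rho|>1/2]\le e^{-n/20}$.

The target interval for $\Gamma_z$ has Gaussian measure at least $c_r2^{-n/20}$. By Lemma B.1, $y$ is pinned with conditional probability $1-o(1)$. As $r$ is arbitrary, the same holds unconditionally, and uniformly in $y$. By Markov's inequality, with high probability at least half of all $y$ are pinned.

*The search.* Now fix $p_2$. For each $y$, list the $N=2^{\lfloor n/2\rfloor}$ values of $z$ as $z_1,\dots,z_N$, in increasing order of $p_2(y,z)$. There is an index $i(y)\in\{0,\dots,N\}$ such that $f(y,z_i)=0$ exactly for $i\le i(y)$. If $y$ is pinned, then $i(y)\ge1$ and

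$$|p_1(y)+p_2(y,z_{i(y)})|\le\eta.\tag{5}$$

Fix a binary search tree that finds this index with at most $m=\lfloor n/2\rfloor+1$ queries and has one leaf for each value. Let $\Omega$ be the set of pairs $(y,i)$. Such a pair carries the inputs queried on the path to leaf $i$, padded to length $m$ by repetition. A vector of outputs *confirms* $(y,i)$ if it equals the answers along that path. Every deterministic network confirms exactly one $i$ for each $y$. The set $\Omega$ and its inputs depend on $p_2$ and not on $p_1$.

*No piece tracks $p_1$.* Let $c_0$ be a small constant, and consider the polynomially many integer triples $(b,W,\Delta)$ with $(b+\log n)W+n\Delta\le c_0n^{d+1}$. For each, apply Theorem 3.3(a) with $T=2n$, and with $\varepsilon$ a constant so small that $\Lambda\le2^{n/50}$. Then $\log|\mathcal F|\le Cc_0n^{d+1}$. Also $\Lambda2^{-T}|\Omega|<1$, so the uncovered set is empty.

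For $F\in\mathcal F$ define $h_F(y)=-p_2(y,z_i)$, where $i\ge1$ is least such that $F$ is defined at $(y,i)$ and confirms it. Put $h_F(y)=0$ if there is no such $i$. These functions do not depend on $p_1$.

Apply Lemma 3.5 to $p_1$ with $\delta=2^{-n/50}/3$. Here $k=\Omega(n^d)$ and $2\eta/\delta\le2^{-n/50}$, so the bound for each $F$ is $2^{-\Omega(n^{d+1})}$. If $c_0$ is small, a union bound over the pieces and triples shows that, with high probability, no $h_F$ is within $\eta$ of $p_1$ on a set of measure at least $\delta$.

*The contradiction.* Suppose a randomized network with one of these triples has error at most $n^{-2}$. For each $y$ it confirms $(y,i(y))$ with probability at least $1-1/n$. So some network in its support does so on a set of pinned $y$ of measure at least $1/3$.

At most $\Lambda$ pieces of that network cover $\Omega$. One of them, $F$, therefore contains these pairs for a set of $y$ of measure at least $\delta$. Since $F$ agrees with the network, it confirms no other index at those $y$. By (5), $|p_1-h_F|\le\eta$ there. This is a contradiction, and (1) follows. ∎

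**Theorem 4.3(a) and (b).** A network storing at most $S$ bits has $s\le S/b$ units, fan-in at most $S+n$, and at most $s(S+n)$ weights. The left side of (1) is then at most $3(S+n)^2\log n$. Since $d\ge2$, this gives (a). With one hidden layer and $s$ units in all, $W\le s(n+1)$ and $\Delta\le s+n$, which gives (b). ∎

**Theorem 4.3(c).** *Split the monomials in half, and at even degree split the scale as well.* As in Theorem 4.1(c), with high probability $\min_x|p(x)|\ge2^{-2n}$ and all coefficients are polynomially bounded. Rounding and scaling give an integer polynomial, nowhere zero on the cube and with the sign of $p$:

$$P(x)=\sum_{|I|\le\lfloor d/2\rfloor}\ \sum_{|J|\le\lceil d/2\rceil}A_{IJ}\,x_Ix_J.$$

Here $x_I=\prod_{i\in I}x_i$ is computed by one unit, and each $A_{IJ}$ has $O(n)$ bits. We use one standard fact. If an affine form takes integer values in $[0,2^k)$, then $k$ threshold units compute its bits, each unit reading the inputs of the form and the higher bits.

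*Odd $d$.* Compute all the $x_J$. For each $I$, compute the $O(n)$ bits of $\sum_JA_{IJ}x_J$, shifted by a constant to make it nonnegative, and take the AND of each bit with $x_I$. Then $P$ is a linear combination of these ANDs and the $x_I$. The number of units is $O(n^{(d+1)/2}+n\cdot n^{(d-1)/2})=O(n^{(d+1)/2})$.

*Even $d$.* Let $N=O(n^{d/2})$ be the number of sets $I$, put $M=N^2$, and multiply $P$ by $M+1$. Let $P_\tau$ have the coefficients $2^{-\tau}A_{IJ}$ truncated toward zero, for $0\le\tau\le\tau_{\max}=O(n)$, where $P_{\tau_{\max}}=0$. Inequality (2) holds for the values $P_\tau(x)$. So the $\tau$ with $|P_\tau(x)|>M$ form a nonempty initial segment. At its last element, $P_\tau(x)$ has size at most $3M$ and has the sign of $P(x)$.

Choose $\pi$ uniformly among the first $n^C$ primes above $6M+1$. For fixed $x$, there are polynomially many nonzero integers $P_\tau(x)-r$ with $|r|\le3M$, each of $O(n)$ bits. If $C$ is large, then with probability at least $1-n^{-2}$ the prime divides none of them. In that case the residue of $P_\tau(x)$ modulo $\pi$ decides whether $\tau$ lies in the segment, and at the last element it gives the sign. Binary search therefore needs $O(\log n)$ residues, each at a scale $\tau$ that the network has computed in binary.

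To compute one residue, write $\tau$ as a pair $(\alpha,\beta)$, the two halves of its binary expansion. Each half takes $O(\sqrt n)$ values. Proceed in three steps.

1. Compute the bits $\mathbf 1[\alpha=\alpha_0]\,x_J$, for all $\alpha_0$ and $J$.
2. For each $\beta_0$ and $I$, form the weighted sum of those bits in which $(\alpha_0,J)$ has as its weight the $(I,J)$ coefficient of $P_{(\alpha_0,\beta_0)}$, reduced modulo $\pi$. Compute the $O(\log n)$ bits of this sum.
3. Take the AND of each resulting bit with $\mathbf 1[\beta=\beta_0]\,x_I$.

Weighted by their place values, these last bits sum to an $O(\log n)$-bit integer congruent to $P_\tau(x)$. Reducing it modulo $\pi$ and updating the search take polylogarithmically many units. One residue thus costs $O(N\sqrt n\log n)$ units, and the whole network has $O(n^{(d+1)/2}\log^2n)$. ∎
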